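\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\enc}{\mathcal{E}}
\newcommand{\dec}{\mathcal{D}}
\newcommand{\hZ}{\hat{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\RCR}{R_{\mathrm{CR}}}
\newcommand{\RKM}{R_{\mathrm{KM}}}

\begin{document}
\title{The rate cost of reliable agreement in\\ common sum reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-terminal source coding with Common Sum Reconstruction (CSR), two terminals exchange one message each and must output the same estimate of the sum of their sources. Adikari and Draper gave two inner bounds, one from Steinberg's codes and one from lossy K\"orner-Marton codes. We show that these are the two ends of a trade-off between the rate and the exponent $E$ of the probability of disagreement. Our results assume a doubly symmetric binary source with crossover probability $0<p<\frac12$, Hamming distortion, and equal rates. At every distortion $0<D<p$, exponent $E$ raises the minimum rate by $\Theta(\min\{\sqrt E,1\})$. In particular, no lossy K\"orner-Marton code attains the CSR rate. As $D\to0$ with $E$ proportional to $D$, we determine the minimum rate up to $o(D)$. It climbs from one inner bound to the other along an explicit curve. Beyond a finite critical exponent, perfect agreement costs nothing more to this order.
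\end{abstract}

\begin{IEEEkeywords}
source coding, common reconstruction, modulo-two sum, lossy K\"orner-Marton, error exponent
\end{IEEEkeywords}

\section{Introduction}

Consider two terminals that observe correlated binary sequences $X$ and $Y$ of length $n$. They simultaneously send one message to each other. Each then estimates $Z=X+Y$ within average distortion $D$, and the two estimates must coincide with high probability. This is the Common Sum Reconstruction (CSR) problem of Adikari and Draper \cite{AD}. For a Doubly Symmetric Binary Source (DSBS) with crossover probability $p$, they show that distortion $q*q$ is achievable at either of the following rates per terminal:
\begin{equation}\label{eq:rates}
\RCR(q)=h(p*q)-h(q),\qquad \RKM(q)=h(p*q*q)-h(q).
\end{equation}
The first uses Steinberg's common reconstruction codes \cite{Steinberg}. The second uses a Lossy K\"orner-Marton (LKM) code \cite{KM}, whose decoder sees only the two messages.

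The second rate is the larger, but it buys something that the first does not: under an LKM code the terminals \emph{never} disagree. This matters in the application that motivates \cite{AD}, where compute nodes repeatedly apply the reconstructed sum to their own copies of a model. One disagreement makes the copies differ. We therefore ask what rate is needed for a disagreement probability of $e^{-nE}$, and whether a better code could have both the lower rate and the stronger guarantee.

For equal rates and $0<D<p<\frac12$, we prove that it cannot. The extra rate is of exact order $\sqrt E$ for small $E$ (Theorem~\ref{thm:sqrt}). This contrasts with lossless reconstruction, where the code of \cite{KM} gives perfect agreement at the optimal rate $h(p)$. In the low-distortion limit we find the whole trade-off between the two rates in \eqref{eq:rates} (Theorem~\ref{thm:curve}). The outer bounds apply to all codes, with no assumption of linearity or of a quantize-and-bin structure.

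The closest earlier work concerns $E=0$. Rezagah and Erkip \cite{RE} give single-letter regions for interactive computation with common reconstruction. Lapidoth, Mal\"ar and Wigger \cite{LMW} weaken the agreement constraint, whereas we strengthen it. Cao \cite{Cao} finds second-order rates for one-way Gaussian common reconstruction, with disagreement and excess distortion counted in a single fixed error probability. We know of no earlier outer bound that depends on the exponent of agreement under an average distortion constraint.

Sec.~\ref{sec:def} defines the problem and states the two theorems. Secs.~\ref{sec:inWZ} and \ref{sec:inTh} give the inner bounds, and Secs.~\ref{sec:outSqrt} and \ref{sec:outLow} give the matching outer bounds. Sec.~\ref{sec:num} evaluates the trade-off, and Sec.~\ref{sec:con} concludes.

\section{Definitions and notations}\label{sec:def}

Logarithms are natural. We write $h$ for binary entropy, $d(\cdot\|\cdot)$ for binary divergence, and $a*b=a(1-b)+(1-a)b$. Fix $0<p<\frac12$ and put $L=\ln\frac{1-p}{p}$. We will use the identity
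\begin{equation}\label{eq:div}
d(1-s\|p)=d(s\|p)+(1-2s)L.
\end{equation}
Vectors in $\mathbb F_2^n$ are identified with subsets of $[n]$, so that $|z|$ is Hamming weight. The source $X$ is uniform on $\mathbb F_2^n$, and $Y=X+Z$, where $Z$ is i.i.d.\ Bernoulli$(p)$ and independent of $X$. Expressions such as $P(M_1|Y)$ denote a conditional probability mass function evaluated at the realized values.

A coding scheme consists of messages $M_1=\enc_1(X)$ and $M_2=\enc_2(Y)$ in $[N]$, and outputs $\hZ_1=\dec_1(X,M_2)$ and $\hZ_2=\dec_2(Y,M_1)$. Let $P_e=\Pr(\hZ_1\ne\hZ_2)$. For $E\in[0,\infty]$, a triple $(R,D,E)$ is achievable if for every $\epsilon>0$ and all large $n$ some scheme satisfies
\[
\ln N\le n(R+\epsilon),\qquad \EV|Z+\hZ_j|\le nD\quad(j=1,2),\qquad P_e\le\epsilon e^{-nE}.
\]
Let $R(D,E)$ be the infimum of such $R$. It is nondecreasing in $E$.

The case $E=0$ is the CSR problem at equal rates. The case $E=\infty$ is the LKM problem at equal rates. Indeed, every input pair has positive probability, so $P_e=0$ forces both outputs to be constant on each rectangle $\enc_1^{-1}(m_1)\times\enc_2^{-1}(m_2)$. Thus Proposition~2 of \cite{AD} gives
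\begin{equation}\label{eq:KM}
R(q*q,\infty)\le\RKM(q),\qquad 0\le q\le\tfrac12 .
\end{equation}
Group codes for the lossy modulo-two sum were studied earlier in \cite{KP}.

\begin{thm}\label{thm:sqrt}
Let $0<D<p<\frac12$. There are constants $0<c_1\le c_2<\infty$, depending only on $p$ and $D$, such that for all $E\in[0,\infty]$,
\[
c_1\min\{\sqrt E,1\}\le R(D,E)-R(D,0)\le c_2\min\{\sqrt E,1\}.
\]
\end{thm}

Define the critical value $\beta^*=d(\frac12\|p)=-\ln\big(2\sqrt{p(1-p)}\big)$. Let $s(\beta)\in[p,\frac12]$ solve $d(s\|p)=\min\{\beta,\beta^*\}$.

\begin{thm}\label{thm:curve}
Fix $0<p<\frac12$ and $\beta\in[0,\infty]$. As $q\to0$,
\[
R(q*q,\beta q)=\RCR(q)+2\big(s(\beta)-p\big)Lq+o(q).
\]
Equivalently, since $\RKM(q)-\RCR(q)=(1-2p)Lq+O(q^2)$,
\[
\lim_{q\to0}\frac{R(q*q,\beta q)-\RCR(q)}{\RKM(q)-\RCR(q)}=\frac{s(\beta)-p}{\frac12-p}.
\]
\end{thm}

We need some single-letter notation. A \emph{test pair} is a pair $(A,B)$ on finite alphabets that forms a Markov chain $A-X_1-Y_1-B$. Let $\err(A,B)$ be the least probability of error in guessing $Z_1$ from $(A,B)$. With $a=\min_x\Pr(X_1=x|A)$ and $b=\min_y\Pr(Y_1=y|B)$, let
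\begin{equation}\label{eq:phi}
r(A,B)=I(X_1;A|Y_1)+I(Y_1;B|X_1)=2h(p)-\EV\phi(a)-\EV\phi(b),
\end{equation}
where $\phi(a)=h(a)+h(p)-h(a*p)$. The function $\phi$ is concave and symmetric about $\frac12$, hence nondecreasing on $[0,\frac12]$, and $\phi(a)/a\to\infty$ as $a\to0$. Let $R_0(D)$ be the infimum of the average of $r/2$ over finite mixtures of test pairs with average error at most $D$. It is convex, nonincreasing, and continuous for $D>0$. The proofs below also show that $R(D,0)=R_0(D)$, which is a characterization of the known type in \cite{RE}.

Finally, let $T$ be i.i.d.\ Bernoulli$(u)$ with $0<u\le\frac12$, and let $\Delta,\Delta'$ be i.i.d.\ random sets independent of $T$. The likelihood ratio of $T+\Delta$ to $T$ has second moment $\EV\chi^{|\Delta\cap\Delta'|}$, where $\chi=\frac{(1-u)^2}{u}+\frac{u^2}{1-u}\le\frac1u$. By Cauchy-Schwarz, for every $\cA\subseteq\mathbb F_2^n$,
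\begin{equation}\label{eq:chi}
\Pr(T+\Delta\in\cA)^2\le\Pr(T\in\cA)\;\EV u^{-|\Delta\cap\Delta'|}.
\end{equation}

\section{Inner bound with Wyner-Ziv codes}\label{sec:inWZ}

Both inner bounds use shared randomness, which can be removed as follows. Suppose that on average $P_e\le e^{-nE'}$ with $E'>E$, and the distortion is at most $D'<D$. With probability at least $1-1/n$ the shared randomness gives $P_e\le ne^{-nE'}$. For one such realization, $\hZ_1$ has distortion at most $D'/(1-1/n)$. The distortion of $\hZ_2$ exceeds this by at most $P_e$.

We use the one-shot Wyner-Ziv code of Li and Anantharam \cite[Lemma~2 and proof of Theorem~3]{LA}. For any channel from $X$ to $A$, and with shared randomness, an encoder can generate $A$ with the prescribed conditional law and send a message in $[N]$. From this message and $Y$, a decoder recovers $A$ except with probability at most
\begin{equation}\label{eq:LA}
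\EV\min\Big\{1,\frac{P(A|X)}{N\,P(A|Y)}\Big\}.
\end{equation}

\begin{prop}\label{prop:inWZ}
There is a constant $C_p$ such that $R(D,E)\le R_0(D)+(C_p+1)\sqrt E$ for all $D>0$ and $0\le E\le1$.
\end{prop}
\begin{proof}
Fix $\epsilon>0$. Take a mixture with average error below $D$ and average $r/2$ below $R_0(D)+\epsilon$. Assign its test pairs to the coordinates in the given proportions. Exchange the roles of the terminals on half of each group, so that both directions have the same rate. Use independent codes in the two directions, and let each terminal guess $Z_i$ from its copy of $(A_i,B_i)$.

The variable $\iota_i=\ln\frac{P(A_i|X_i)}{P(A_i|Y_i)}$ has mean $I(X_i;A_i|Y_i)$. It satisfies $\iota_i\le\ln(1/p)$ and $\EV e^{-\iota_i}\le1$, so its second moment is bounded in terms of $p$ alone. Hence $\ln\EV e^{u\iota_i}\le u\EV\iota_i+C_pu^2$ for $0\le u\le1$. Using $\min\{1,x\}\le x^u$, for large $n$ we bound \eqref{eq:LA} by
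\[
\exp\big(-u[\ln N-n(R_0(D)+2\epsilon)]+C_pu^2n\big).
\]
At rate $R_0(D)+3\epsilon+(C_p+1)\sqrt E$ this has exponent greater than $E$: take $u=\sqrt E$ if $E>0$, and a small $u>0$ if $E=0$. The terminals agree whenever both decodings succeed.
\end{proof}

\section{Inner bound with threshold decoding}\label{sec:inTh}

The terminals need not decode correctly in order to agree. They also agree when both give up. We exploit this with a threshold decoder that has an erasure option, as in \cite{Forney}, and let both terminals output zero on erasure.

\begin{prop}\label{prop:inTh}
For fixed $\beta\in[0,\infty]$, we have $R(q*q,\beta q)\le\RCR(q)+2(s(\beta)-p)Lq+o(q)$ as $q\to0$.
\end{prop}
For $\beta\ge\beta^*$ this follows from \eqref{eq:KM}. So let $\beta<\beta^*$, and fix $s\in(s(\beta),\frac12)$.

\subsection{Proposed coding scheme}
Let $k=\lfloor(q-q^2)n\rfloor$ and $\tau=p*q*q$. Each terminal has a codebook of $\lceil n^22^n/\binom nk\rceil$ independent uniform words, each with an independent uniform label in $[N]$. Terminal~1 selects its first word $U$ at distance exactly $k$ from $X$ and sends the label. Terminal~2 selects $V$ from $Y$ in the same way. An encoder fails with probability at most $e^{-n^2}$. Otherwise $W_1=X+U$ and $W_2=Y+V$ are uniform $k$-sets, independent of each other and of $(X,Y)$.

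Terminal~2 lists the words $u$ of the other codebook that have label $M_1$ and satisfy
\begin{equation}\label{eq:list}
|u+V|\le\tau n,\qquad |(u+V)\cap W_2|\ge(1-s)k .
\end{equation}
It outputs $u+V$ if the list has exactly one entry, and zero otherwise. Terminal~1 acts symmetrically.

\subsection{Achievability of the proposed coding scheme}
If no encoder fails, disagreement requires one of two events.

The first event is that $|U+V|\le\tau n$ but the selected word fails the second test at one terminal, say terminal~2. Then $|Z+W_1|\le(\tau+q)n$ and $|(Z+W_1)\cap W_2|>sk$. By Hoeffding's bound for sampling without replacement \cite{Hoeffding}, this has probability at most $\exp(-k\,d(s\|\tau+q))$. Since $d(s\|p)>\beta$, its exponent exceeds $\beta q$ for small $q$.

The second event is that a list contains an unselected word. Under the Bernoulli$(p)$ law, each vector of weight at most $\tau n$ has probability at least $\exp(-n[h(p)+(\tau-p)L])$. Under the same law, the second test in \eqref{eq:list} is passed with probability at most $\exp(-k\,d(1-s\|p))$. So at most $\exp(n[h(p)+(\tau-p)L]-k\,d(1-s\|p))$ vectors satisfy \eqref{eq:list}. By the union bound, this event has exponent greater than $\beta q$ at a rate
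\[
h(p)+(\tau-p)L-h(q)-q\,d(1-s\|p)+\beta q+o(q)=\RCR(q)+q\big[(1-2p)L-d(1-s\|p)+\beta\big]+o(q).
\]
By \eqref{eq:div}, the last bracket tends to $2(s(\beta)-p)L$ as $s\downarrow s(\beta)$.

Since $k/n$ is bounded below $q$, the vector $U+V=Z+W_1+W_2$ has weight at most $\tau n$ with probability tending to one. Both terminals then output it, except on the events above. The limiting distortion is therefore strictly below $q*q$. This proves Proposition~\ref{prop:inTh}.

\section{Outer bound with resampling}\label{sec:outSqrt}

We begin with a single-letter bound. It uses the auxiliary variables of Kaspi \cite{Kaspi}, as does \cite{RE}.

\begin{lem}\label{lem:single}
Take a scheme with distortion at most $D$, and let $Q_i=(X^{i-1},Y_{i+1}^n)$. Given $Q_i$, the messages $(M_1,M_2)$ form a test pair for $(X_i,Y_i)$. Its values $r_i$ and $\err_i$, averaged over $Q_i$, satisfy
\[
\sum_i r_i\le H(M_1|Y)+H(M_2|X)\le2\ln N,\qquad \sum_i\err_i\le n(D+P_e/p).
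\]
\end{lem}
\begin{proof}
Given $Q_i$, the message $M_1$ depends on $(X_i,Z_{i+1}^n)$ and $M_2$ depends on $(Y_i,Z^{i-1})$. This gives the Markov chain. Next,
\[
H(M_1|Y)=nh(p)-\sum_iH(X_i|X^{i-1},Y,M_1)\ge\sum_iI(X_i;M_1|Y_i,Q_i).
\]
The same argument in reverse order applies to $M_2$.

For the last bound, change the source by making $X_i$ and $Y_i$ independent. The ratio of the true law to the new law lies in $[2p,2(1-p)]$. Under the new law, $\hZ_1$ and $\hZ_2$ are independent given $(Q_i,M_1,M_2)$. Hence $\hZ_1$ differs from its conditional mode with probability at most $\Pr(\hZ_1\ne\hZ_2)\le P_e/(2p)$. Under the true law it differs from this function of $(Q_i,M_1,M_2)$ with probability at most $P_e/p$. Use that function to guess $Z_i$.
\end{proof}

It follows that $R(D,0)\ge R_0(D)$ for $D>0$, and equality holds by Proposition~\ref{prop:inWZ}. Since $R(D,E)$ is monotone in $E$ and at most $\ln2$, the next result completes the proof of Theorem~\ref{thm:sqrt}.

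\begin{prop}\label{prop:outSqrt}
For $0<D<p$ there is $c_1>0$ such that $R(D,E)\ge R_0(D)+c_1\sqrt E$ for all $0<E\le1$.
\end{prop}

The idea is that exponent $E$ lets terminal~2 forget a fraction of order $\sqrt E$ of its source without changing its output. A code with much less spare rate than this has no such margin.

\begin{proof}
Suppose not, and put $\eta=\sqrt{pE}$. Then there is a sequence of values of $E$ and of schemes with
\[
\ln N\le nR_0(D)+o(\eta n),\qquad P_e\le o(\eta)\,e^{-nE}.
\]
By convexity there is $\lambda\ge0$ such that every test pair satisfies
\begin{equation}\label{eq:support}
r+\lambda\,\err\ge J:=2R_0(D)+\lambda D .
\end{equation}
Lemma~\ref{lem:single} gives $H(M_1|Y)\ge\ln N-o(\eta n)$, and so $I(M_1;Y)=o(\eta n)$.

\emph{Step 1: choosing a scale.} Let $i$ be uniform on $[n]$. Let $S$ contain each other coordinate independently with probability $t$, and let $\bar S=[n]\setminus(S\cup\{i\})$. Put $\Gamma_t=(i,S,Y_{\bar S},M_2)$. Let $J_t\ge J$ be the average of $r+\lambda\,\err$ for the test pair $(M_1,M_2)$ given $(i,S,X_S,Y_{\bar S})$.

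Order the coordinates by i.i.d.\ uniform labels in $[0,1]$. A coordinate with label $t$ then has predecessors distributed as $S$. Lemma~\ref{lem:single} and the chain rule give
\[
\int_0^1(J_t-J)\,dt=o(\eta),\qquad \int_0^1I(M_1;Y_i|\Gamma_t)\,dt=\tfrac1nI(M_1;Y|M_2)=o(\eta).
\]
Next we use a pigeonhole argument of the kind in \cite{Montanari}. Let $F(t)=H(Y_i|\Gamma_t)\in[0,\ln2]$. One can generate $X_S$ from $Y_S$ by replacing each bit with a fair coin with probability $2p$. Hence $I(Y_i;X_S|\Gamma_t)\le F(t)-F(2pt)$. For $0<\zeta<1$,
\[
\int_{\zeta\eta}^{\eta}\big(F(t)-F(2pt)\big)\frac{dt}{t}\le\ln2\cdot\ln\frac1{2p}.
\]
Average over $t\in[\zeta\eta,\eta]$ with density proportional to $1/t$, and let $\zeta\to0$ slowly. We obtain a $t\le\eta$ with
\begin{equation}\label{eq:scale}
J_t-J=o(1),\qquad I(M_1;Y_i|\Gamma_t)=o(1),\qquad I(Y_i;X_S|\Gamma_t)=o(1).
\end{equation}

\emph{Step 2: resampling.} Draw $Y'$ from the law of $Y$ given $\Gamma_t$, conditionally independently of $(X,Y)$. Then $\enc_2(Y')=M_2$, and $Y'$ is uniform and independent of $(i,S)$. Also $X+Y'=Z+\Delta$, where $\Delta=Y+Y'\subseteq S\cup\{i\}$ and $Z$ is independent of $(Y',\Delta)$. Given $Y'$, two independent copies of $\Delta$ satisfy
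\[
\EV p^{-|\Delta\cap\Delta'|}\le p^{-2}(1+t^2/p)^n\le p^{-2}e^{nE}.
\]
By \eqref{eq:chi} and Jensen's inequality, the scheme disagrees on $(X,Y')$ with probability at most $(P_ee^{nE})^{1/2}/p=o(1)$. So $\hZ_1=\dec_2(Y',M_1)$ with probability $1-o(1)$. The bit $\kappa=\hZ_{1,i}$ therefore satisfies $H(\kappa|\Gamma_t,M_1)=o(1)$, and \eqref{eq:scale} gives $I(\kappa;Y_i|\Gamma_t)=o(1)$. Since $\kappa$ is a function of $(X,\Gamma_t)$, we also have
\[
I(\kappa;Y_i|\Gamma_t,X_i)\le I(X_S;Y_i|\Gamma_t,X_i)\le I(X_S;Y_i|\Gamma_t)=o(1).
\]

\emph{Step 3: $Y_i$ is often almost known.} Fix $\xi\in(0,\frac12)$. Consider laws of the bits $(\kappa,X_i,Y_i)$ in which $Z_i$ is Bernoulli$(p)$ and independent of $Y_i$, and both values of $Y_i$ have probability at least $\xi^2$. Suppose $I(\kappa;Y_i|X_i)=I(\kappa;Y_i)=0$. The first equality says that the conditional law of $\kappa$ depends only on $X_i$. The second, with $p\ne\frac12$, says that it is constant. Then $\Pr(\kappa\ne Z_i)\ge p$. By compactness, if both informations are $o(1)$, then the error is at least $p-o(1)$.

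Apply this given $\Gamma_t$, using Markov's inequality. With $b_0=\min_y\Pr(Y_i=y|\Gamma_t)$, we get
\[
D\ge\Pr(\kappa\ne Z_i)\ge p\Pr(b_0\ge\xi^2)-o(1).
\]
The parameter $b$ of our test pair is $\min_y\Pr(Y_i=y|\Gamma_t,X_S)$, and $\EV[b|\Gamma_t]\le b_0$. Hence $\Pr(b\le\xi)\ge(1-\xi)(1-D/p)-o(1)$.

\emph{Step 4: a better test pair.} In each conditional test pair, flip $Y_i$ with probability $\nu\in(\xi,\frac12)$ before it enters the second test channel. This raises the error by at most $\nu$ and replaces $b$ with $b*\nu$. By \eqref{eq:phi}, the average of $r+\lambda\,\err$ becomes at most
\[
J+\lambda\nu-(1-\xi)(1-D/p)\big(\phi(\nu)-\phi(\xi)\big)+o(1).
\]
Choose $\nu$ with $(1-D/p)\phi(\nu)>\lambda\nu$, and then choose $\xi$ small. This contradicts \eqref{eq:support}.
\end{proof}

\section{Outer bound at low distortion}\label{sec:outLow}

Together with Proposition~\ref{prop:inTh} and monotonicity in $E$, the following result proves Theorem~\ref{thm:curve}.

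\begin{prop}\label{prop:outLow}
For fixed $0\le\beta\le\beta^*$, we have $R(q*q,\beta q)\ge\RCR(q)+2(s(\beta)-p)Lq-o(q)$ as $q\to0$.
\end{prop}

Write $s=s(\beta)$, $k=qn$, $\Lambda=\ln(1/q)$ and $c=(1-2p)L=d(1-p\|p)$. Let $q\to0$ along any sequence. For each $q$, choose $n$ large and a scheme of distortion at most $q*q\le2q$, so that
\[
\sqrt n=o(k),\qquad \ln N\le nR(q*q,\beta q)+o(k),\qquad P_e\le q^2e^{-\beta k}.
\]
By \eqref{eq:KM}, $\ln N\le nh(p)-k\Lambda+O(k)$. We will prove
\begin{align}
H(M_1|Y)+H(M_2|X)&\ge2n\RCR(q)-o(k),\label{eq:base}\\
\ln N-H(M_1|Y)&\ge2(s-p)Lk-o(k).\label{eq:excess}
\end{align}
Adding \eqref{eq:base}, \eqref{eq:excess} and the counterpart of \eqref{eq:excess} for $M_2$ gives the proposition. Since \eqref{eq:excess} is trivial for $\beta=0$, we assume $\beta>0$ when proving it.

Below, ``w.h.p.'' means with probability tending to one along the sequence. We write $o_P(k)$ for a variable whose ratio to $k$ tends to zero in probability, and $O_P(k)$ if the ratio is tight. We use two elementary facts.
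\begin{itemize}
\item[(F1)] At most $q^{-x}(1+q)^n\le e^{x\Lambda+k}$ sets have size at most $x$.
\item[(F2)] If weights $\omega\ge0$ satisfy $\EV\sum_u\omega(u,U')\le\Omega$, then w.h.p.\ $P(U|U')\ge\omega(U,U')/(n\Omega)$. This is Markov's inequality applied to $\omega(U,U')/P(U|U')$.
\end{itemize}

\subsection{The rate without an exponent}
Put $\lambda=\Lambda-c$. We claim that, uniformly over test pairs,
\begin{equation}\label{eq:claim}
\EV\phi(a)+\EV\phi(b)-\lambda\,\err\le2q+o(q).
\end{equation}
Since $\RCR(q)=h(p)-q\lambda-q+O(q^2)$, this claim, \eqref{eq:phi} and Lemma~\ref{lem:single} give \eqref{eq:base}.

Write $\EV[(-1)^{X_1}|A]=\sigma(1-2a)$ and $\EV[(-1)^{Y_1}|B]=\sigma'(1-2b)$ with signs $\sigma,\sigma'$. Let $\rho$ be the product of these two quantities. By Bayes' rule,
\[
\err=\EV'\min\{(1-p)(1+\rho),\,p(1-\rho)\},
\]
where $\EV'$ treats $A$ and $B$ as independent with their true marginals. The minimum is at least $p(1-|\rho|)\ge2p\max\{a,b\}$.

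Let $\xi=q^{p/3}$ and $m=\max\{\EV a,\EV b\}$. If $m\ge\xi^2$, then for small $q$ the left side of \eqref{eq:claim} is at most $2h(m)-2p\lambda m\le0$.

Now let $m<\xi^2$. When $a,b\le\xi$, the minimum equals $(1-(1-2p)\sigma\sigma')(a*b)$, and $a*b\ge(1-\xi)(a+b)$. Also $\Pr(b>\xi)\le\xi$. Since $\EV\sigma'(1-2b)=0$, we have $|\EV\sigma'1\{b\le\xi\}|\le3\xi$. The same bounds hold for $a$ and $\sigma$. Summing over the three cases in which at least one of $a,b$ is at most $\xi$ gives
\[
\err\ge\EV\psi(a)+\EV\psi(b),\qquad \psi(a)=\begin{cases}(1-5\xi)a,&a\le\xi,\\ pa,&a>\xi.\end{cases}
\]
For $a>\xi$ we have $\phi(a)\le a(1+p\Lambda/3)\le\lambda\psi(a)$. For $a\le\xi$ we have $\phi(a)=a(1-\ln a-c+O(\xi))$. Since $\lambda\xi\to0$, this gives
\[
\phi(a)-\lambda\psi(a)\le a\big(1+\ln(q/a)+o(1)\big)\le q+o(q).
\]
This proves \eqref{eq:claim}.

\subsection{Finding a quantizer inside an arbitrary code}
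We next construct analogues of the codeword $V$ and the quantization error $W_2$ of Sec.~\ref{sec:inTh}. Removing a maximal popular subset to make a family of sets well spread is a device from \cite{ALWZ,GPW}.

\begin{lem}\label{lem:cloud}
There is a variable $G$, generated from $Y$ and independent randomness, that determines $M_2$, a vector $V$, and a number $\ell=O_P(k)$, with the following properties. Let $W=Y+V$, and let $\mu_G$ be its law given $G$. Then $|W|\le\ell$, and
\[
|W|=k+o_P(k),\qquad -\ln\mu_G(W)\ge(1-o_P(1))k\Lambda,\qquad |W\setminus(Z+\hZ_1)|=o_P(k).
\]
\end{lem}
\begin{proof}
Let $\tilde X=Y+\tilde Z$, where $\tilde Z$ is an independent copy of $Z$. Put
\[
V^\circ=\tilde X+\dec_1(\tilde X,M_2),\quad W^\circ=Y+V^\circ,\quad \ell=|W^\circ|,\quad G^\circ=(\tilde X,M_2,\ell).
\]
Then $W^\circ$ has the law of $Z+\hZ_1$, so $\EV\ell\le2k$. We have $P(Y|G^\circ)=P(Y|\tilde X)/P(M_2,\ell|\tilde X)$. By (F2),
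\[
-\ln P(Y|G^\circ)\ge nh(p)-\ln N-o_P(k)\ge k\Lambda-O_P(k).
\]

Let $\nu(S)=\Pr(S\subseteq W^\circ|G^\circ)$, so that $\sum_S\nu(S)=2^\ell$. Let $C$ be a largest subset of $W^\circ$ with $\nu(C)\ge\Lambda^{-|C|}$, with ties broken by a fixed rule. Set $G=(G^\circ,C)$ and $V=V^\circ+C$, so that $W=W^\circ\setminus C$. By (F2), w.h.p.\ $P(C|G^\circ)\ge2^{-\ell}\nu(C)/n$. Thus $-\ln P(C|G^\circ)=o_P(k\Lambda)$, which gives the bound on $\mu_G(W)$. That bound and (F1) give $|W|\ge k-o_P(k)$. On the same event, maximality of $C$ gives, for every nonempty $S$,
\[
\Pr(S\subseteq W|G)\le n2^\ell\Lambda^{-|S|}.
\]

Since $P(w|G,X)$ is proportional to $\mu_G(w)P_Z(X+V+w)$, we have
\begin{equation}\label{eq:dom}
P(w|G,X)\le e^{2L\ell}\mu_G(w).
\end{equation}
Let $F$ be any set of size $O_P(k)$ that is independent of $W$ given $(G,X)$. For fixed $\alpha>0$, the conditional probability that $|F\cap W|\ge\alpha k$ is w.h.p.\ at most $2^{|F|}e^{2L\ell}n2^\ell\Lambda^{-\alpha k}$. Hence $|F\cap W|=o_P(k)$. Taking $F=X+V+\hZ_1=W+Z+\hZ_1$ proves the last claim of the lemma.

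It remains to bound $|W|$ from above. Repeat the construction at terminal~1 with independent randomness, obtaining a set $W^\dagger$. Taking $F=W^\dagger$ shows that $|W\cap W^\dagger|=o_P(k)$. Since $\hZ_1=\hZ_2$ w.h.p., both sets lie in $Z+\hZ_1$ up to $o_P(k)$ elements. So
\[
2k-o_P(k)\le|W|+|W^\dagger|\le|Z+\hZ_1|+o_P(k).
\]
As $\EV|Z+\hZ_1|\le2k$, it follows that $|Z+\hZ_1|=2k+o_P(k)$, and then $|W|=k+o_P(k)$.
\end{proof}

Choose $\epsilon\to0$ with $\epsilon\ge\Lambda^{-1/2}$, slowly enough that w.h.p.\ $W$ belongs to
\[
\cW=\big\{w:\ \big||w|-k\big|\le\epsilon k,\ \ 0<\mu_G(w)\le e^{-(1-\epsilon)k\Lambda}\big\}.
\]
Let $\mu$ be the restriction of $\mu_G$ to $\cW$. Both depend on $G$, and $\mu(\cW)\to1$ in probability. By (F1), for every value of $G$ and every set $F$,
\begin{equation}\label{eq:overlap}
\mu\{w:|w\cap F|\ge3\epsilon k\}\le2^{|F|}e^{k-k\sqrt\Lambda}.
\end{equation}

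The next lemma shows that $\mu$ has binomial tails. Its lower bound uses the planting and resampling argument of \cite{MNSZ}.

\begin{lem}\label{lem:LD}
Fix $t\in(p,1)$. For any random set $F$ with $|F+Z|=O_P(k)$,
\[
\ln\mu\{w:|w\cap F|\ge tk\}=-k\,d(t\|p)+o_P(k).
\]
\end{lem}
\begin{proof}
By \eqref{eq:overlap} applied to $F+Z$, and continuity in $t$, it suffices to treat $F=Z$. Since $Z$ is independent of $G$, the upper bound follows from the Chernoff bound and Markov's inequality.

For the lower bound, fix $\alpha>0$ with $t'=t+\alpha<1$. We may assume $\mu(\cW)\ge\frac12$. Draw $W'$ from $\mu/\mu(\cW)$, independently of $Z$. Obtain $Z'$ from $Z$ by redrawing the bits in $W'$ as Bernoulli$(t')$. Draw a fresh $W''$ from the law of $W'$ given $(G,Z')$. Then $(G,Z',W'')$ and $(G,Z',W')$ have the same law.

By the law of large numbers, $\ln[P(Z'|G,W')/P_Z(Z')]=k\,d(t'\|p)+o_P(k)$. By (F2), w.h.p.\ $P(Z'|G)\ge P_Z(Z')/n$. So w.h.p.\ the posterior probability of $W''$ is at most $\mu(W'')e^{k\,d(t'\|p)+\alpha k}$. For any family $\cA$ determined by $(G,W',Z)$, it follows that
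\[
\Pr(W''\in\cA)\le\EV\min\big\{1,\mu(\cA)e^{k\,d(t'\|p)+\alpha k}\big\}+o(1).
\]
With \eqref{eq:overlap}, this shows that $|W''\cap W'|<3\epsilon k$ w.h.p. Now $|W''\cap Z'|=t'k+o_P(k)$, and $Z'$ agrees with $Z$ outside $W'$. So w.h.p.\ $W''$ lies in $\cA=\{w:|w\cap Z|\ge tk\}$. The same inequality then gives $\mu(\cA)\ge\frac12e^{-k\,d(t'\|p)-\alpha k}$ w.h.p. Let $\alpha\to0$.
\end{proof}

We record a consequence. Suppose that $G$ and a further variable $\Theta$ determine a set $F$ with $|F+Z|=O_P(k)$ and $|F\cap W|=(1-p)k+o_P(k)$. Apply (F2) with $\mu$ conditioned on $\{w:|w\cap F|\ge(1-p-\alpha)k\}$, and let $\alpha\to0$. By Lemma~\ref{lem:LD},
\begin{equation}\label{eq:post}
P(W|G,\Theta)\ge\mu_G(W)\,e^{ck-o_P(k)}.
\end{equation}
Since $Z$ is independent of $W$, we have $|W\setminus Z|=(1-p)k+o_P(k)$. So \eqref{eq:post} applies to $\Theta=X$ with $F=X+V=Z+W$. By Lemma~\ref{lem:cloud} it also applies to $\Theta=(M_1,\hZ_2)$ with $F=\hZ_2$. In the latter case, Bayes' rule turns \eqref{eq:post} into
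\begin{equation}\label{eq:bayes}
P(M_1|Y)\ge P(M_1,\hZ_2|G)\,e^{ck-o_P(k)}.
\end{equation}

\subsection{Decision regions must be large}
Define the mass of a decision region of terminal~2 by
\[
\pi(G,m,z)=\mu\{w:\dec_2(V+w,m)=z\}.
\]

\begin{lem}\label{lem:miss}
$\pi(G,M_1,\hZ_2)\ge\exp\big(-\beta k-(1-2s)Lk-o_P(k)\big)$.
\end{lem}
\begin{proof}
Let $F=X+V$. For a factor $\gamma$ that depends only on $(G,X)$,
\[
P(w|G,X)=\gamma\,\mu_G(w)\,e^{L(2|w\cap F|-|w|)}.
\]
At $w=W$ the exponent is $ck+o_P(k)$, so \eqref{eq:post} gives $\gamma\ge e^{-o_P(k)}$.

Fix $s'\in(p,s)$ and let $\cA=\{w\in\cW:|w\cap F|\ge(1-s')k\}$. On $\cA$ we have $P(w|G,X)\ge\mu(w)e^{(1-2s')Lk-o_P(k)}$. The pair $(G,X)$ determines $M_1$ and $\hZ_1$. By Markov's inequality, w.h.p.\ $\Pr(\hZ_1\ne\hZ_2|G,X)\le e^{-\beta k}$. Hence
\[
\mu\{w\in\cA:\dec_2(V+w,M_1)\ne\hZ_1\}\le\exp\big(-\beta k-(1-2s')Lk+o_P(k)\big).
\]
On the other hand, Lemma~\ref{lem:LD} and \eqref{eq:div} give
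\[
\mu(\cA)=\exp\big(-k\,d(s'\|p)-(1-2s')Lk+o_P(k)\big).
\]
Since $d(s'\|p)<\beta$, w.h.p.\ $\pi(G,M_1,\hZ_1)\ge\mu(\cA)/2$. Use $\hZ_1=\hZ_2$ w.h.p., and let $s'\uparrow s$.
\end{proof}

\subsection{All but one decision region must be small}
We now show that a reliable code must have a default output, as the scheme of Sec.~\ref{sec:inTh} does. To see this, we test the code on a slightly noisier source. Let $\delta=q^{2/3}$, let $Z^*$ be i.i.d.\ Bernoulli$(p*\delta*\delta)$, and put $\Psi(m|y)=\Pr(\enc_1(y+Z^*)=m)$.

\begin{lem}\label{lem:false}
We have
\[
\EV\sum_{m,w,w'}\mu(w)\mu(w')\,\Psi(m|V+w+w')\,1\{\dec_2(V+w,m)\ne\dec_2(V+w',m)\}\le e^{-\beta k+o(k)}.
\]
\end{lem}
\begin{proof}
Put $x=V+w+w'+Z^*$. The inputs $V+w$ and $V+w'$ have the same message $M_2$. If they lead to different outputs on receiving $\enc_1(x)$, then the scheme disagrees on $(x,V+w)$ or on $(x,V+w')$. By symmetry it suffices to treat the first pair, whose sum is $w'+Z^*$. Given $G$, this sum has density
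\[
\varrho(z)=\sum_{w'}\mu(w')\frac{P_{Z^*}(z+w')}{P_Z(z)}
\]
with respect to $P_Z$.

Fix an integer $j\ge2$, and expand $\EV\varrho(Z)^j$ as a sum over $w_1,\dots,w_j$. Each term factors over the coordinates. The one-bit ratios $l_u=P_{Z_1^*}(Z_1+u)/P_{Z_1}(Z_1)$, $u\in\{0,1\}$, have mean one and satisfy $l_0=1+O(\delta)$ and $l_1=O(1)$. So a coordinate contributes $1+O(\delta^2)$ if it lies in none of the sets, $1+O(\delta)$ if it lies in exactly one, and $O(1)$ otherwise. The product is at most
\[
\exp O\Big(\delta^2n+\delta k+\sum_{a<b}|w_a\cap w_b|\Big).
\]
Since $\delta^2n=o(k)$, \eqref{eq:overlap} gives $\EV\varrho(Z)^j\le e^{o(k)}$ uniformly in $G$. By H\"older's inequality and then Jensen's inequality, the sum in the lemma is at most
\[
e^{o(k)}\,\EV\sum_w\mu(w)\Pr(\hZ_1\ne\hZ_2|Y=V+w)^{1-1/j}\le e^{o(k)}P_e^{1-1/j}.
\]
The result follows because $j$ is arbitrary.
\end{proof}

To remove the factor $\Psi$ we must show that it is rarely much below $1/N$. Fix $\alpha>0$. Given $(G,m)$, call a pair $(w,w')\in\cW^2$ \emph{deficient} if $N\Psi(m|V+w+w')<e^{-4\alpha k}$. Call $(G,m)$ \emph{good} if $\mu(\cW)\ge\frac12$ and the deficient pairs have total mass at most $e^{-\beta k}$ under $\mu\times\mu$.

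\begin{lem}\label{lem:good}
W.h.p.\ $(G,M_1)$ is good.
\end{lem}
\begin{proof}
Let $T$ be i.i.d.\ Bernoulli$(\delta)$ and independent of everything else. Let $f(u)$ be $N$ times the probability that $\enc_1$ outputs the given value $M_1$ when its input is $V+u$ plus fresh Bernoulli$(p*\delta)$ noise. Then $N\Psi(M_1|V+u)=\EV_Tf(u+T)$. Changing one bit of $u$ changes $\ln f(u)$ by at most $L$.

The pair $(X,Y+T)$ is a DSBS$(p*\delta)$, so $f(W+T)=NP(M_1|Y+T)$. Therefore $\Pr(f(W+T)<e^{-2\alpha k})\le e^{-2\alpha k}$. By Markov's inequality, w.h.p.\ $W$ lies in
\[
\cF=\big\{w\in\cW:\ \Pr\nolimits_T\big(f(w+T)<e^{-2\alpha k}\big)\le e^{-\alpha k}\big\}.
\]
This family is determined by $(G,X)$. Hence w.h.p.\ it has conditional probability at least $\frac12$, and \eqref{eq:dom} gives $|\cF|\ge e^{(1-2\epsilon)k\Lambda}$ w.h.p. Fix a value of $(G,M_1)$ with this property and with $\mu(\cW)\ge\frac12$. We show that it is good when $q$ is small.

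Suppose not. Discard the deficient pairs with $|w\cap w'|\ge3\epsilon k$. By \eqref{eq:overlap}, at least $e^{(2-o(1))k\Lambda}$ pairs remain. By (F1), a given sum $u=w+w'$ arises from at most $2^{|u|}e^{3\epsilon k\Lambda+k}$ of them. So the family $\cH$ of these sums has at least $e^{(2-o(1))k\Lambda}$ members. Each $u\in\cH$ has size at most $(2+2\epsilon)k$ and satisfies
\begin{equation}\label{eq:deficient}
\EV_Tf(u+T)<e^{-4\alpha k}.
\end{equation}

Let $C_1$ be a largest set that is contained in at least a fraction $q^{3|C_1|/4}$ of the members of $\cF$. Choose a member containing $C_1$ uniformly, and remove $C_1$ from it to obtain $A_1$. Define $C_2$ and $A_2$ from $\cH$ in the same way, independently. For $j=1,2$, counting the possible values of $A_j$ with (F1) gives
\[
(j-o(1))k\Lambda-\tfrac34|C_j|\Lambda\le\big((j+o(1))k-|C_j|\big)\Lambda+k ,
\]
so $|C_j|=o(k)$. Maximality gives $\Pr(S\subseteq A_j)\le q^{3|S|/4}$ for every $S$. Two independent copies of $A_j$ therefore satisfy $\EV\delta^{-|A_j\cap A_j'|}\le(1+q^{3/4}/\delta)^{3k}=e^{o(k)}$. By \eqref{eq:chi}, for every $\cA$,
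\begin{equation}\label{eq:hide}
\Pr(A_j+T\in\cA)^2\le e^{o(k)}\Pr(T\in\cA).
\end{equation}

We now hide each of the two sets in the noise in turn. Fix $A_1$ and apply \eqref{eq:hide} with $j=2$. Since $C_1+A_1\in\cF$,
\[
\Pr\big(f(C_1+A_1+A_2+T)<e^{-2\alpha k}\big)\le e^{-\alpha k/2+o(k)}\le\tfrac12 .
\]
Replacing $C_1$ with $C_2$ changes $\ln f$ by $o(k)$. So for some value $u=C_2+A_2\in\cH$, we have $f(u+A_1+T)\ge e^{-3\alpha k}$ with probability at least $\frac12$. Apply \eqref{eq:hide} with $j=1$ to get $\Pr(f(u+T)\ge e^{-3\alpha k})\ge e^{-o(k)}$. This contradicts \eqref{eq:deficient}.
\end{proof}

\subsection{Completing the proof}
For good $(G,m)$, let $z_0$ maximize $\pi(G,m,\cdot)$. Each $z\ne z_0$ has mass at most $\mu(\cW)/2$, so its complement has mass at least $\frac14$. Thus
\[
\sum_{z\ne z_0}\pi(G,m,z)\le4\sum_{w,w'}\mu(w)\mu(w')\,1\{\dec_2(V+w,m)\ne\dec_2(V+w',m)\}.
\]
The deficient pairs contribute at most $4e^{-\beta k}$. For the other pairs, $1\le Ne^{4\alpha k}\Psi(m|V+w+w')$. Lemma~\ref{lem:false} then gives
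\[
\EV\sum_{m:\,(G,m)\text{ good}}\ \sum_{z\ne z_0}\pi(G,m,z)\le Ne^{-\beta k+4\alpha k+o(k)}.
\]

For good $(G,m)$, give $(m,z_0)$ weight one, and give every other $(m,z)$ weight $e^{(\beta-5\alpha)k}\pi(G,m,z)$. Give weight zero when $(G,m)$ is not good. The expected total weight is at most $2N$ for small $q$. By (F2) and Lemmas~\ref{lem:miss} and \ref{lem:good},
\[
N\,P(M_1,\hZ_2|G)\ge\exp\big(-(1-2s)Lk-5\alpha k-o_P(k)\big).
\]
Combine this with \eqref{eq:bayes} and let $\alpha\to0$. We obtain
\[
\ln\big(NP(M_1|Y)\big)\ge ck-(1-2s)Lk-o_P(k)=2(s-p)Lk-o_P(k).
\]
The left side is below $-x$ with probability at most $e^{-x}$, so its negative part has mean at most one. Its own mean is $\ln N-H(M_1|Y)$. This proves \eqref{eq:excess}, and hence Proposition~\ref{prop:outLow}. \hfill$\square$

\section{Numerical comparison of bounds}\label{sec:num}

Table~\ref{tab} evaluates the limit in Theorem~\ref{thm:curve} for the two sources plotted in \cite{AD}. In both cases, a little more than a quarter of the critical exponent already costs half of the gap between the two inner bounds. For small $\beta$, the coefficient $2(s(\beta)-p)L$ is asymptotic to $2L\sqrt{2p(1-p)\beta}$, in line with Theorem~\ref{thm:sqrt}. At $\beta^*$ its left derivative is $2$ and its right derivative is $0$, so the limiting curve has a corner.

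\begin{table}[h]
\centering
\caption{Largest $\beta=E/q$ attainable for a given fraction of $\RKM(q)-\RCR(q)$, as $q\to0$}
\label{tab}
\begin{tabular}{c|cccccc}
Fraction of the gap & $0$ & $1/4$ & $1/2$ & $3/4$ & just below $1$ & $1$\\ \hline
$p=0.2$ & $0$ & $0.0162$ & $0.0609$ & $0.1305$ & $0.2231$ & $\infty$\\
$p=0.4$ & $0$ & $0.0013$ & $0.0051$ & $0.0115$ & $0.0204$ & $\infty$
\end{tabular}
\end{table}

The plots in \cite{AD} show the LKM inner bound above the Steinberg inner bound. By Theorem~\ref{thm:sqrt}, $R(D,\infty)>R(D,0)$ for every $0<D<p$. So no improvement of the LKM code can make that inner bound tight for the CSR problem at equal rates.

\section{Conclusion}\label{sec:con}

We studied the rate needed for exponentially reliable agreement in the CSR problem, for a DSBS with Hamming distortion and equal rates. At every distortion $0<D<p$, the extra rate is of order $\min\{\sqrt E,1\}$. At distortion $q*q$ with $q\to0$, we determined the trade-off up to $o(q)$. To this order, threshold decoding with a default output is optimal below the exponent $\beta^*q$, and the LKM code of \cite{AD} is optimal above it. We have not determined the exact trade-off at a fixed distortion, nor the region for unequal rates.

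\end{document}
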